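# Finite-time freezing of activation patterns for ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the activation pattern of a ReLU network eventually stops changing under gradient flow. Earlier analyses assume this property or verify it for special data. It does not follow directly from convergence of the weights, because the limit can lie on an activation boundary for an open set of initializations. We treat training as a switched system with the loss as a common Lyapunov function. We prove that an exponentially convergent trajectory which switches among analytic gradient fields, without jumps in the loss, follows a single field after a finite time. For the square loss, the pattern therefore freezes on every dataset and from every initialization when one layer is trained. It also freezes at any depth with all layers trained, if the weights converge to a point with linearly independent hidden features. For the exponential and logistic losses with one trained layer, it freezes on almost every dataset once the loss is small enough. Finally, we show that gradient descent with arbitrarily small constant steps can converge while switching forever.

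## 1 Introduction

A ReLU network is a polynomial in its weights as long as its activation pattern on the training data is fixed. If the pattern stops changing, the rest of training is a smooth dynamical system, to which the theory of smooth models applies. A basic question is therefore whether the pattern does stop changing. The answer is immediate when no pre-activation tends to zero. However, trajectories can reach an activation boundary and slide along it, so the remaining case has positive measure. In that case the signs are decided by arbitrarily small terms, and each change of sign alters the vector field.

Existing works leave this question open. Soudry et al. [2018] extend their maximum margin theorem to deep networks with one trained layer by assuming that the ReLU inputs eventually stop switching signs. Pérez-Corral et al. [2026] put forward late-stage stability of the pattern as a hypothesis, and prove local stability outside a null set of weights. Phuong and Lampert [2021], Boursier et al. [2022] and Chistikov et al. [2023] track the pattern of shallow networks on orthogonally separable, orthogonal and correlated data, respectively. Du et al. [2019] show that few units of a wide network ever switch, which does not limit how often those units switch. Lewis and Tian [2022] prove that subgradient curves are eventually confined to identifiable manifolds. At a zero of the square loss all nearby subgradients tend to zero, so no activation boundary is identifiable there.

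Control theory has studied switching on bounded time intervals, where Sussmann [1982] and Shen [2010] bound the number of switches for classes of piecewise analytic systems. Such bounds fail on an infinite horizon, since a stable focus crosses a line infinitely often. A positive answer must therefore use the gradient structure. Even for a single analytic gradient field, the absence of oscillation is a long-standing conjecture [see Grandjean and Sanz, 2013], although it is classical under exponential convergence.

This paper settles the question for exponentially convergent trajectories under a regularity condition, which is automatic for one hidden layer or one trained layer. We first prove a theorem on switched gradient systems that needs no dwell time, transversal crossing, convexity or uniqueness of solutions. We then derive freezing for regression and classification. To our knowledge, these are the first freezing guarantees for general data. The proof draws on rescaled energies [Giga and Kohn, 1985], exponential expansions in the tradition of Lyapunov [Foias and Saut, 1987], finite generation of ideals [Novikov and Yakovenko, 1999], and finite-time Lyapunov comparison [Bhat and Bernstein, 2000].

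Section 2.1 writes training as a switched system, and Section 2.2 proves the main theorem. Sections 2.3 and 2.4 treat regression and classification. Section 3 works out an example, and Section 4 states what remains open.

## 2 Proposed analysis of the activation pattern

### 2.1 Motivation

For inputs $x_1,\dots,x_n$, let
$$h_i^0=x_i,\qquad z_i^l=W_lh_i^{l-1},\qquad h_i^l=\sigma(z_i^l),\qquad l=1,\dots,L,$$
where $\sigma(z)=\max(z,0)$. The output is $W_{L+1}h_i^L$. Biases may be included by appending a constant to each $h_i^l$. The vector $\theta$ collects the trained matrices, and the loss $E(\theta)$ is a real-analytic function of $\theta$ and the outputs.

A *gradient flow* is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta\in-\partial E(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential. Our results concern every such curve.

Index the hidden pre-activations as $z_\alpha$, with $\alpha$ ranging over layers, units and samples. The *pattern* of $\theta$ is the list of their signs in $\{-,0,+\}$. It *freezes* if it is constant for all large $t$.

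Given a pattern $P$, replace each ReLU by the identity where $P_\alpha=+$ and by zero elsewhere. This gives polynomials $z_\alpha^P$ and an analytic loss $E^P$, which agree with $z_\alpha$ and $E$ wherever the pattern is $P$. Define
$$M_P=\{\theta: z^P_\alpha(\theta)=0\text{ whenever }P_\alpha=0\}.$$

**Assumption 1** (at a point $\theta^*$). *For every pattern $P$ attained arbitrarily close to $\theta^*$, the set $M_P$ is an analytic submanifold near $\theta^*$.*

With one hidden layer, or one trained matrix, $M_P$ is affine and the assumption holds everywhere. With all layers trained, it holds under the following condition: for each unit in a layer $l\ge2$, the vectors $h_i^{l-1}(\theta^*)$ of the samples on which its pre-activation vanishes are linearly independent. Indeed, the first-layer equations define a linear subspace. On that subspace, the Jacobian of the other equations with respect to $W_2,\dots,W_L$ is block triangular with surjective diagonal blocks.

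The next lemma is a form of the projection formula of Bolte et al. [2007].

**Lemma 1.** *Let Assumption 1 hold. Let $f_P$ be the composition of $E^P$ with the nearest-point projection onto $M_P$, which is analytic near $\theta^*$. For almost every time at which $\theta(t)$ is near $\theta^*$ and has pattern $P$,*
$$\dot\theta=-\nabla f_P(\theta),\qquad E(\theta)=f_P(\theta).$$

*Proof.* Near a point with pattern $P$, the loss is a continuous selection of those $E^Q$ for which $Q$ agrees with $P$ on the nonzero entries of $P$. Hence $\partial E$ lies in the convex hull of their gradients. Induction over the layers gives $E^Q=E^P$ on $M_P$. Every subgradient therefore has tangential component $\nabla f_P$. At almost every time with pattern $P$, the velocity is tangent to $M_P$ and so equals its tangential component. ∎

### 2.2 Switched gradient case

We now keep only the structure in Lemma 1, move the limit to the origin, and allow decaying inputs $\tau(t)=(e^{-\lambda_1t},\dots,e^{-\lambda_rt})$ with $\lambda_j>0$. Gradients are taken in $\theta$.

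A function of $t$ is *small* if it is $O(e^{-\delta t})$ for some $\delta>0$, and *flat* if this holds for every $\delta$. It is *subexponential* if it is $O(e^{\varepsilon t})$ for every $\varepsilon>0$. The same terms apply to any other time variable. Estimates are meant for almost all large times, and the positive constants $c,C,\delta$ may change.

**Assumption 2.** *The functions $f_1,\dots,f_m$ are analytic near $(0,0)$. The functions $\theta(t)$ and $\varphi(t)$ are locally absolutely continuous, and $\theta$ is small. For almost every large $t$, some mode $i$ satisfies*
$$\dot\theta=-\nabla f_i(\theta,\tau),\qquad \varphi=f_i(\theta,\tau).\tag{1}$$

The only restriction on switching is that all modes share the value $\varphi$. We will use repeatedly that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

After rescaling, each mode drives the energy toward its own moving level. The following lemma shows that one level prevails.

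**Lemma 2.** *Let $\psi,c_1,\dots,c_m$ and $\eta>0$ be locally absolutely continuous in $s$, with $\eta'=o(1+\eta)$. Let $B\ge1$ be subexponential and $W\ge0$ measurable. Suppose that for almost every $s$ some $i$ satisfies*
$$(\psi-c_i)'\le-W+C\eta,\qquad|\psi-c_i|\le C(W+\eta),\qquad|\psi-c_i|\le B(1+\sqrt W).\tag{2}$$
*Suppose that each difference $\Delta=c_i-c_j$ is either*

- *near: $\Delta=\mathrm{const}+O(\eta)$ and $\Delta'=O(\eta)$; or*
- *far: $|\Delta|/(1+\eta)\to\infty$ and $\Delta'=o(|\Delta|+\Delta^2/B^2)$.*

*Then $\int_s^{s+1}W=O(1+\eta(s))$. If $\eta=e^{-\delta s}$, then $\int_s^\infty W$ is small.*

*Proof.* Put $\bar\eta=1+\eta$, which is subexponential. Nearness is an equivalence relation. Choose one representative of each class, and note that the representatives are eventually ordered. Call a representative $\bar c$ *admissible* at time $s$ if $|\psi-\bar c|$ is at most twice the distance from $\psi$ to the nearest representative.

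Let $\bar c$ be admissible and let $i$ satisfy (2). Then $|\psi-\bar c|\le2|\psi-c_i|+C\bar\eta$. If $\Delta=c_i-\bar c$ is far, it follows that $|\psi-c_i|\ge|\Delta|/4$. The last two inequalities of (2) then give $W\ge c(|\Delta|+\Delta^2/B^2)$, so $|\Delta'|\le W/2$. If $\Delta$ is near, then $\Delta'=O(\eta)$. In both cases $Y=\psi-\bar c$ satisfies
$$Y'\le-W/2+C\eta,\qquad|Y|\le C(W+\bar\eta),\qquad|Y|\le2B(1+\sqrt W)+C\bar\eta.\tag{3}$$

When $\psi$ is in the middle third between consecutive representatives, both are admissible, and (3) forces $W/\bar\eta\to\infty$. Both corresponding functions $Y$ then have negative derivative. Thus $\psi$ can cross the midpoint only downward. The nearest representative is therefore eventually fixed, and (3) holds for a single $Y$.

For a large constant $K$, the condition $|Y|\ge K\bar\eta$ implies $Y'\le-W/4\le-c|Y|$, and hence $(Y/\bar\eta)'<0$. So $Y/\bar\eta$ is bounded above. If $Y\le-K\bar\eta$ at a late time, this persists and $-Y$ grows exponentially. The last inequality of (3) then gives $W\ge|Y|^{3/2}$ eventually. Consequently $|Y|^{-1/2}$ reaches zero in finite time, which is impossible. Hence $Y=O(\bar\eta)$, and integrating (3) proves the first claim.

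Now let $\eta=e^{-\delta s}$. Then $Y$ is bounded and $Y'\le C\eta$, so $Y$ has a limit $Y_\infty$. We claim that $|Y-Y_\infty|\le C(W+\eta)$. For a mode with $c_i-\bar c\to Y_\infty$, this follows from (2). For any other mode $|\psi-c_i|$ is bounded away from zero, hence so is $W$, and the claim again holds.

For large $K$, the function $Z=Y-Y_\infty+K\eta$ tends to zero and satisfies $Z'\le-(W+\eta)/2\le-cZ$. It is therefore nonnegative and small, and $\int_s^\infty W\le2Z(s)$. ∎

An *exponential polynomial* is a finite sum of terms $\pi(t)e^{-\nu t}$, with $\nu>0$ and $\pi$ a vector polynomial. The next lemma extracts one more term from the trajectory.

**Lemma 3.** *Let Assumption 2 hold. Let $\gamma$ be an exponential polynomial, let $\mu>0$, and suppose that $v=e^{\mu t}(\theta-\gamma)$ is subexponential. Then there is a polynomial $\pi$ such that $v-\pi$ and $\int_t^\infty|\dot v-\dot\pi|^2$ are small.*

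*Proof.* Consider the candidate Lyapunov function
$$\Phi=e^{2\mu t}\big(\varphi+\langle\dot\gamma,\theta-\gamma\rangle\big)-\tfrac\mu2|v|^2 .$$
In mode $i$ we have $\Phi=G_i(v,t)$ and $\dot v=-\nabla_vG_i$, where
$$G_i(v,t)=e^{2\mu t}f_i(\gamma+e^{-\mu t}v,\tau)+e^{\mu t}\langle\dot\gamma,v\rangle-\tfrac\mu2|v|^2.$$
Taylor's formula gives $G_i=b_i+\langle p_i,v\rangle+\frac12\langle A_iv,v\rangle+R_i$, with
$$b_i=e^{2\mu t}f_i(\gamma,\tau),\qquad p_i=e^{\mu t}\big(\dot\gamma+\nabla f_i(\gamma,\tau)\big),\qquad A_i=\nabla^2f_i(0,0)-\mu I.$$
By the integral form of the remainder, $R_i$ and its first partial derivatives are small along $v(t)$. Thus, in mode $i$ and up to small errors,
$$\dot v=-p_i-A_iv,\qquad \Phi-b_i=\langle p_i,v\rangle+\tfrac12\langle A_iv,v\rangle,\qquad\dot\Phi-\dot b_i=-|\dot v|^2+\langle\dot p_i,v\rangle.\tag{4}$$

Each coordinate of $p_i$, and each $b_i-b_j$, has a termwise differentiable asymptotic expansion in polynomials times real exponentials. It is therefore of one of two types:

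- a polynomial plus a small function with small derivative;
- *exponentially large*, that is, asymptotic to a nonzero multiple of $t^de^{at}$ with $a>0$, and with bounded logarithmic derivative.

Symmetry of $A_i$ gives $|\langle A_iv,v\rangle|\le C|A_iv|^2$. Subtracting a polynomial from $v$ amounts to changing $\gamma$, so we may do so freely.

*Step 1: $v$ grows at most polynomially.* Let $\omega$ be the least concave nondecreasing majorant of $\log(1+|v|)$. Then $\omega=o(t)$ and $\dot\omega\to0$. Apply Lemma 2 with $s=t$, $\psi=\Phi$, $c_i=b_i$, $W=|\dot v|^2/2$ and $\eta=t^Ne^{\omega}$, for a large $N$.

If $p_i$ is polynomially bounded, then $|A_iv|^2\le C(W+\eta)$ and $(|p_i|+|\dot p_i|)|v|\le\eta$. Also $\Phi-b_i$ is subexponential, so (4) gives (2). Otherwise $|\dot v|\sim|p_i|\ge e^{\delta t}$, and both $|\Phi-b_i|$ and $|\langle\dot p_i,v\rangle|$ are at most $C(1+|v|)|\dot v|=o(W)$. Again (2) holds. Polynomially bounded differences of levels are near, and exponentially large ones are far.

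Lemma 2 and summation over unit intervals give $1+|v|\le Ct^{N/2+1}e^{\omega/2}$. The logarithm of the right side is concave and nondecreasing, so it majorizes $\omega$. Hence $\omega=O(\log t)$.

*Step 2: $v$ is a polynomial plus $o(1)$.* Let $k\ge0$ be the infimum of the exponents $k'>0$ such that $v-\pi=O(t^{k'})$ for some polynomial $\pi$. For $k'$ close to $k$, these polynomials agree in all degrees above $k$. Subtracting one of them, we may assume that $v=O(t^{k+\varepsilon})$ for every $\varepsilon>0$. Put
$$s=\log t,\qquad y=t^{-k}v,\qquad w=\frac{dy}{ds},\qquad\psi=t^{1-2k}\Phi+\tfrac k2|y|^2.$$
In this step, small and subexponential refer to $s$. In particular, $y$ is subexponential.

Fix a mode $i$ and an orthonormal eigenbasis of $A_i$, with eigenvalues $\kappa_j$. For each coordinate $p_{ij}$ of polynomial type, move its decaying part into $R_i$. Write $q_j=t^{1-k}p_{ij}$ and $K_j=t\kappa_j+k$. In this mode $\psi$ is a function of $(y,s)$ whose $y$-gradient is $-w$. It equals
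$$t^{1-2k}b_i+\sum_j\big(q_jy_j+\tfrac12K_jy_j^2\big),$$
up to a remainder which is small together with its first partial derivatives. We define $U_j(y_j,s)$ and $d_j=\partial U_j/\partial y_j$ in three cases.

(a) If $q_j\equiv K_j\equiv0$, let $U_j=0$.

(b) If $K_j\not\equiv0$ and $\zeta_j=-q_j/K_j$ is bounded, let $U_j=\frac12K_j(y_j-\zeta_j)^2$. Here $|K_j|\ge c$, and $\zeta_j$ is $t^{-k}$ times a rational function. Thus $d\zeta_j/ds$ is small, and $\zeta_j\to0$ if $k$ is not an integer. Moreover,
$$\partial_sU_j=\frac{t\kappa_j}{2K_j^2}\,d_j^2-d_j\frac{d\zeta_j}{ds},\qquad \frac{t\kappa_j}{K_j^2}\to0.$$

(c) Otherwise $|q_j|\ge t^\delta(1+|K_j|)$, and we let $U_j=q_jy_j+\frac12K_jy_j^2$. Then $d_j\sim q_j$. We have $|dq_j/ds|\le C|q_j|$ in the polynomial case, and $|dq_j/ds|\le Ct|q_j|$ when $q_j$ is exponentially large in $t$. In either case $\partial_sU_j=o(d_j^2)$.

In all three cases,
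$$|U_j|\le Cd_j^2,\qquad|U_j|\le C(1+|y|)|d_j|,\qquad|\partial_sU_j|\le o(1)\,d_j^2+Ce^{-\delta s}.$$
Let $c_i=t^{1-2k}b_i-\frac12\sum_{j\text{ in case (b)}}K_j\zeta_j^2$. Up to small errors,
$$w_j=-d_j,\qquad\psi-c_i=\sum_jU_j,\qquad\frac{d}{ds}(\psi-c_i)=-|w|^2+\sum_j\partial_sU_j.$$
So (2) holds with $W=|w|^2/2$, $\eta=e^{-\delta s}$ and $B=C(1+|y|)$.

A difference of levels is either exponentially large in $t$, or equals $t^{-2k}$ times a rational function up to an error that is $O(e^{-\delta t})$ along with its derivative. After decreasing $\delta$, it is near if bounded and far otherwise. By Lemma 2, $\int_s^\infty|w|^2$ is small. Hence $y=\xi+O(t^{-\delta})$ for some vector $\xi$.

Suppose that $k$ is not an integer. Along a sequence of times with $w\to0$, all coordinates of the current mode are in case (b). Thus $y_j=\zeta_j+d_j/K_j\to0$, and $\xi=0$. So $\xi t^k$ is a polynomial for every value of $k$, and $v-\xi t^k=O(t^{k-\delta})$. Minimality forces $k=0$. Subtracting $\xi$, we may assume that $v\to0$.

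*Step 3: the remainder is small.* Apply Lemma 2 with $s=t$, $\psi=\Phi$, $c_i=b_i$, $W=|\dot v|^2/2$, $\eta=e^{-\delta t}$ and constant $B$. If $p_i$ is small, (2) follows from (4) and $|\langle A_iv,v\rangle|\le C|A_iv|^2$. Otherwise $|\dot v|\sim|p_i|\ge c$, while $\Phi-b_i$ and $\langle\dot p_i,v\rangle$ are $o(|p_i|)$, so (2) again holds. Bounded differences of levels are near, and unbounded ones are far. Hence $\int_t^\infty|\dot v|^2$ is small, and so is $v$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumption 2 hold. Then there is a mode $i$ such that $\dot\theta=-\nabla f_i(\theta,\tau)$ for all large $t$. Moreover, for every $g$ analytic near $(0,0)$, the sign of $g(\theta(t),\tau(t))$ in $\{-,0,+\}$ is eventually constant.*

*Proof. Step 1: an expansion to all orders.* Let $\Gamma$ be the set of nonnegative integer combinations of the $\lambda_j$ and the positive eigenvalues of all $\nabla^2f_i(0,0)$. Bounded subsets of $\Gamma$ are finite. Let $\mu>0$ be the supremum of those $\nu$ for which $\theta-\gamma=O(e^{-\nu t})$ for some exponential polynomial $\gamma$ with exponents in $\Gamma$.

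Suppose that $\mu<\infty$. For $\nu$ close to $\mu$, these approximations share all terms with exponent below $\mu$. Let $\gamma$ be the sum of those terms. Lemma 3 applies, and $\gamma+\pi e^{-\mu t}$ approximates $\theta$ to an order beyond $\mu$. This is a contradiction if $\mu\in\Gamma$ or $\pi=0$.

If $\mu\notin\Gamma$, each $A_i$ is invertible and each $|p_i|$ is small or exponentially large. Take a sequence of times in a single mode along which $\dot v-\dot\pi\to0$. By (4), $\dot\pi+A_i\pi+p_i\to0$ along it. Hence $p_i$ is small and $\dot\pi+A_i\pi\equiv0$, which forces $\pi=0$.

Therefore $\mu=\infty$, and $\theta$ has an asymptotic expansion $\hat\theta=\sum_{\nu\in\Gamma\setminus\{0\}}\pi_\nu(t)e^{-\nu t}$. For analytic $g$, the function $g(\theta,\tau)$ has the expansion $\hat g$ obtained by formal substitution. If $\hat g\ne0$, its leading term fixes the eventual sign. It remains to treat $\hat g=0$.

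*Step 2: a reference solution.* Call mode $i$ *exact* if $d\hat\theta/dt+\nabla f_i(\hat\theta,\tau)=0$ formally. Let $\gamma_N$ be the part of $\hat\theta$ with exponents at most $N$. If no mode were exact, then for $\gamma=\gamma_N$ and large $\mu=N$, every $|p_i|$ in (4) would be exponentially large. This would give $|\dot v|\ge e^{\delta t}$, contrary to Lemma 3.

Fix an exact mode $i$, and let $\Lambda$ be a local Lipschitz constant of $\nabla f_i$. We have $\dot\gamma_N+\nabla f_i(\gamma_N,\tau)=O(e^{-Nt})$. For $N>\Lambda$ and large $T$, the map
$$u\mapsto\int_t^\infty\big[\dot\gamma_N+\nabla f_i(\gamma_N+u,\tau)\big]$$
is therefore a contraction of a ball in the norm $\sup_{t\ge T}e^{Nt}|u(t)|$. Its fixed point gives a solution $\gamma=\gamma_N+O(e^{-Nt})$ of $\dot\gamma=-\nabla f_i(\gamma,\tau)$. By Gronwall's inequality, distinct solutions cannot approach each other faster than $e^{-\Lambda t}$. So $\gamma$ does not depend on $N$, and $u=\theta-\gamma$ is flat.

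The germs $g$ with $\hat g=0$ form an ideal $\mathfrak p$ in the Noetherian ring of convergent power series. Let $\mathbf g$ be a finite vector of generators. Since mode $i$ is exact, differentiation along the field $\dot\theta=-\nabla f_i$, $\dot\tau_j=-\lambda_j\tau_j$ maps $\mathfrak p$ into itself. Thus $\mathbf g(\gamma,\tau)$ solves a linear system with bounded coefficients. Being flat, it vanishes identically. Hence every element of $\mathfrak p$ eventually vanishes along $\gamma$, and it suffices to prove that $u$ is eventually zero.

*Step 3: the reference is reached in finite time.* By Step 2, each analytic function of $(\gamma,\tau)$ is eventually zero, or at least $e^{-Mt}$ in absolute value for some $M$. We apply this twice.

First, $e_j=\dot\gamma+\nabla f_j(\gamma,\tau)=(\nabla f_j-\nabla f_i)(\gamma,\tau)$ vanishes if mode $j$ is exact. Otherwise $|e_j|\ge e^{-Mt}$.

Second, any two levels $f_j(\gamma,\tau)$ coincide or stay $e^{-Mt}$ apart. The distance from the continuous function $\varphi$ to this set of levels is flat. So all modes used at late times have the same level $\beta(t)$.

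Define the flat function $F=\varphi-\beta+\langle\dot\gamma,u\rangle$. In mode $j$ it equals $f_j(\gamma+u,\tau)-f_j(\gamma,\tau)+\langle\dot\gamma,u\rangle$. This expression has $u$-gradient $-\dot u$ and vanishes at $u=0$. Therefore
$$\dot u=-e_j+O(|u|),\qquad F=\langle e_j,u\rangle+O(|u|^2),\qquad\dot F=-|\dot u|^2+O(|u|).\tag{5}$$
Choose $C_0$ so that the flat function $V=F-C_0|u|^2$ is nonpositive in exact modes. Where $V>0$ the mode is not exact, and (5) gives
$$\dot V\le-\tfrac12e^{-2Mt}.$$
If $V$ stayed positive, integration would give $V\ge ce^{-2Mt}$, contrary to flatness. So $V$ becomes nonpositive in finite time, and the same inequality keeps it nonpositive. From then on, (5) gives
$$\tfrac12\tfrac{d}{dt}|u|^2=-F+O(|u|^2)\ge-C|u|^2.$$
A flat function satisfying this inequality is zero. ∎

### 2.3 Regression case

**Theorem 2.** *Let a gradient flow converge exponentially to a point at which Assumption 1 holds. Then its pattern freezes. In particular, for the square loss with scalar output, the pattern freezes in each of the following cases.*

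1. *One weight matrix is trained. The depth, widths, data and initialization are arbitrary.*
2. *The network is $\sum_ja_j\sigma(\langle w_j,x\rangle)$, both layers are trained, and $\liminf_{t\to\infty}|a_j(t)|>0$ for every $j$. This holds for all data if $|a_j(0)|>|w_j(0)|$ for every $j$.*
3. *All layers are trained, and $\theta(t)$ converges to a point at which $h_1^l,\dots,h_n^l$ are linearly independent for every hidden layer $l$.*

*Proof.* By Lemma 1, Assumption 2 holds after a translation, with $\varphi=E(\theta)$. By Theorem 1, each of the finitely many polynomials $z^P_\alpha$ has an eventually constant sign. These signs determine the true pattern layer by layer, so it freezes.

Assumption 1 holds in all three cases by Section 2.1. Let $E_\infty$ be the limit of the loss. Since $\dot E=-|\dot\theta|^2$, it suffices to show that $|\dot\theta|^2\ge c(E-E_\infty)$ at late times. Then $E-E_\infty$ is small, and $\int_t^{t+1}|\dot\theta|\le(E(t)-E_\infty)^{1/2}$ gives exponential convergence.

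In case 1, $f_P$ is a sum of squares of affine functions, so $|\nabla f_P|^2\ge c(f_P-\min f_P)$. A pattern used at arbitrarily late times has $\min f_P\le E_\infty$, which gives the inequality.

In case 2, $M_P$ constrains each $w_j$ to a linear subspace. On $M_P$, the loss $E^P$ is a sum of squares of affine functions of the products $a_jw_j$, which range over the same subspaces. The gradient in $w_j$ is $a_j$ times the gradient in this product, so the argument of case 1 applies. The condition on the initialization suffices because $a_j^2-|w_j|^2$ is constant along the flow [Du et al., 2018].

In case 3, the last-layer component of $\dot\theta$ is a fixed multiple of $\sum_ir_ih_i^L$, where the $r_i$ are the residuals. Independence gives $|\dot\theta|^2\ge cE$ near the limit. ∎

**Remark 1.** If Assumption 1 also holds at every point of the trajectory, as in cases 1 and 2, the total number of pattern changes on $[0,\infty)$ is finite. Indeed, $s\mapsto\theta(t_0\pm e^{-s})$ satisfies Assumption 2 with modes $\mp e^{-s}f_P$, so changes cannot accumulate at any $t_0$.

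### 2.4 Classification case

Consider a bias-free network with scalar output and one trained matrix. Fix the other weights and labels in $\{\pm1\}$. Let $m_i(\theta)$ be the label times the output on $x_i$. The loss is $E=\sum_i\ell(m_i)$, where $\ell(m)=e^{-m}$ or $\ell(m)=\log(1+e^{-m})$. This is the continuous-time version of the setting in which Soudry et al. [2018] assume freezing. The weights now diverge, but a change of variables brings them under Theorem 1.

We use two published facts. Suppose the margins are locally Lipschitz, semialgebraic and positively homogeneous of degree one, and $E(\theta(t_0))<\ell(0)$ for some $t_0$. Then $E(\theta(t))=\Theta(1/t)$ and $|\theta(t)|=\Theta(\log t)$ [Lyu and Li, 2020], and $\theta(t)/|\theta(t)|$ converges [Ji and Telgarsky, 2020].

**Theorem 3.** *For Lebesgue-almost all inputs $(x_1,\dots,x_n)$, the pattern freezes along every gradient flow on which the loss falls below $\ell(0)$.*

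*Proof.* For each attained pattern, $M_P$ is a linear subspace. There are vectors $\chi_i^P\in M_P$ with $m_i(\theta)=\langle\chi_i^P,\theta\rangle$ wherever the pattern is $P$.

We first claim that almost all inputs have the following property. Whenever the equations $\langle\chi^P_i,w\rangle=1$, $i\in S$, are solvable, the vectors $(\chi_i^P)_{i\in S}$ are independent, and $G^{-1}\mathbf 1$ has no zero entry, where $G$ is their Gram matrix. To see this, scale each $x_i$ by a factor $r_i>0$. The patterns and the subspaces $M_P$ do not change, while $\chi_i^P$ is multiplied by $r_i$. A failure of either assertion imposes a nontrivial linear equation on $(1/r_i)_i$. There are finitely many pairs $(P,S)$, so the claim follows from Fubini's theorem in polar coordinates.

Put $s=\log t$. The cited facts give $\min_im_i(\theta)=s+O(1)$ and $\theta/s\to\hat w$, where the numbers $\bar m_i=m_i(\hat w)$ have minimum $1$. Let $S=\{i:\bar m_i=1\}$ and $\rho=\theta-s\hat w=o(s)$. A pattern used at arbitrarily late times has $\langle\chi_i^P,\hat w\rangle=\bar m_i$. By Lemma 1, $\rho$ satisfies (1) in the time $s$, with common value $\varphi=\langle\hat w,\rho\rangle+e^sE(\theta)$ and modes
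$$\tilde f_P=\langle\hat w,\rho\rangle+\sum_ie^s\,\ell\big(\bar m_is+\langle\chi^P_i,\rho\rangle\big).$$

Write $\ell(m)=e^{-m}A(e^{-m})$, where $A$ is analytic at $0$ and $A(0)=1$. Then $\tilde f_P$ is analytic in $\rho$ and in the decaying inputs $e^{-\bar m_is}$ (all $i$) and $e^{-(\bar m_i-1)s}$ ($i\notin S$). Since $\rho=o(s)$, along the trajectory $\tilde f_P$ and its first partial derivatives differ by small terms from those of
$$f_P^0(\rho)=\langle\hat w,\rho\rangle+\sum_{i\in S}e^{-\varrho_i},\qquad\varrho_i=\langle\chi_i^P,\rho\rangle.$$
In particular, $\varphi'=-|\rho'|^2$ up to a small error.

If $\hat w$ is outside the cone generated by $(\chi_i^P)_{i\in S}$, then $|\nabla f^0_P|$ is bounded away from zero. Otherwise the claim gives $\hat w=\sum_S\alpha_i\chi_i^P$ with all $\alpha_i>0$. In that case $f_P^0=\sum_S(\alpha_i\varrho_i+e^{-\varrho_i})$ and $|\nabla f_P^0|^2\ge c\sum_S(\alpha_i-e^{-\varrho_i})^2$. In both cases there are constants $c_P$ and $\varepsilon>0$ such that
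$$|\nabla f_P^0|\le\varepsilon\quad\Longrightarrow\quad|f_P^0-c_P|\le C|\nabla f_P^0|^2.\tag{6}$$

Since $\varphi\ge\langle\hat w,\rho\rangle=o(s)$, we have $\int^s|\rho'|^2=o(s)$. So (6) applies at arbitrarily late times, and $\varphi$ is bounded at those times. As $\varphi'$ is bounded above by a small function, $\varphi$ is bounded.

Now (2) holds with $\psi=\varphi$, $W=|\rho'|^2$, $\eta=e^{-\delta s}$, the constant levels $c_P$ and a constant $B$. By Lemma 2, $\rho$ converges exponentially in $s$, so Theorem 1 applies.

Pre-activations below the trained layer are constant. The others satisfy $z^P_\alpha(\theta)=s\,z_\alpha^P(\hat w)+z_\alpha^P(\rho)$. The sign is eventually constant, directly if $z_\alpha^P(\hat w)\ne0$ and by Theorem 1 otherwise. Hence the pattern freezes. ∎

## 3 Example

This section shows that limits on an activation boundary occur for an open set of initializations, and that the results do not extend to constant-step gradient descent. Zigzagging along a boundary was discussed by Maennel et al. [2018]. Here it persists while the loss converges geometrically to zero.

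**Setup.** Take unit inputs $x_1,x_2\in\mathbb R^2$ with $\langle x_1,x_2\rangle=\frac12$ and labels $(2,1)$. The network is $\sigma(\langle w,x\rangle)+\sigma(\langle\tilde w,x\rangle)$, and $E=\frac12|r|^2$ for the residual vector $r$. We work near the zero-loss point at which the pre-activations of $w$ are $(1,1)$ and those of $\tilde w$ are $(1,0)$.

Let $z=\langle\tilde w,x_2\rangle$, and define affine functions $\alpha,\beta$ of the weights by
$$r-\big(z/2,\ \sigma(z)\big)=\alpha\,(-1,2)+\beta\,(2,1).$$
Direct computation gives $\dot\alpha=-\frac34(\alpha+\epsilon_1)$ and $\dot\beta=-2(\beta+\epsilon_2)$ with $|\epsilon_1|,|\epsilon_2|\le|z|$, and
$$\dot z=\begin{cases}\frac12\alpha-\beta-\frac14z,&z<0,\\[2pt]-\frac32\alpha-2\beta-\frac54z,&z>0.\end{cases}$$
Consider the cone $\alpha>0$, $|\beta|\le\alpha/10$, $|z|\le\alpha/100$. In it, $-\dot\alpha/\alpha\in[0.74,0.76]$, and a nonzero $z$ moves toward zero at a speed between $\alpha/3$ and $2\alpha$.

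**Gradient flow.** These bounds make the cone invariant. Since $r=O(\alpha)$, the weights move by $O(\alpha(0))$ in total, so the other three pre-activations stay positive. Since $\int_0^\infty\alpha/3>|z(0)|$, the variable $z$ reaches zero in finite time and stays there. Thus an open set of initializations leads to limits on an activation boundary.

**Gradient descent.** Use a step $h\le10^{-3}$ and the convention $\sigma'(0)=0$. The iteration is the Euler scheme of the equations above, with the first formula for $\dot z$ used at $z=0$. One step gives
$$\frac{\alpha_+}{\alpha}\in[1-0.76h,\,1-0.74h],\qquad|\beta_+|\le(1-1.8h)\frac{\alpha}{10},\qquad|z_+|\le\max\Big(|z|-\frac{h\alpha}3,\ 2h\alpha\Big).$$
The cone is again invariant, and the iterates converge geometrically to zero loss. If the gate of $z$ were constant from step $k$ onward, then $z$ would travel at least $\sum_{j\ge k}h\alpha_j/3>\alpha_k/3>|z_k|$ in the direction of the boundary, and so would cross it. Hence the gate switches infinitely often for every such step size.

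## 4 Conclusion and Future Work

We studied the activation pattern of a ReLU network as the discrete state of a switched gradient system. Continuity of the loss across switches forces an exponentially convergent trajectory onto a single analytic solution in finite time. This proves freezing for one trained layer under the square loss, and generically under the exponential and logistic losses. It also proves freezing for fully trained networks under the conditions of Theorem 2.

We have not proved freezing for every ReLU gradient flow. The cases left open are slower than exponential convergence, deep limits that violate Assumption 1, and classification with exceptional data or several trained layers. The first of these runs into the non-oscillation conjecture for smooth gradients. Our proof also gives no bound on the total number of switches, and such a bound in terms of the architecture would be a useful next step.

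## Broader Impact

This work is theoretical. It identifies settings in which late training can be analyzed as a smooth system. Section 3 shows that discrete training may keep flipping units that the flow holds on a boundary, so methods that fix activation masks late in training should treat those units separately.
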